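\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{times}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Adjusted Empirical Likelihood Regions for Long-memory Time Series Models Can Have Exponentially Many False Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Empirical likelihood regions for ARFIMA models are built from the Whittle score. Existing theory controls the probability that they contain the true parameter. We ask whether they also exclude false ones. For a correctly specified stationary Gaussian ARFIMA$(p,d,q)$ model with $0<d<1/2$, we prove that the regions, adjusted or not, are consistent at every true value if and only if $p=q=0$. If $m=\min(p,q)\ge1$, there is an open set of true values for which the limiting Whittle likelihood has at least $\binom{m+q}{m}$ local maxima, and the region has at least that many components with probability tending to one. The number is of order $4^p/\sqrt p$ when $p=q$, although the same limiting likelihood has only one stationary point when $d$ is known. For every $p\ge1$ there are true values at which a fixed false parameter is covered with limiting probability strictly above the nominal level. The true values in these examples have autoregressive or moving average roots close to one.\\

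\noindent\textbf{Keywords}: Adjusted empirical likelihood; ARFIMA models; Confidence regions; Consistency; Local maxima; Whittle's likelihood.
\end{abstract}

\section{Introduction}
Monti (1997) obtained confidence regions for short-memory time series by applying the empirical likelihood (EL) of Owen (1990) to the terms of the Whittle score. Nordman and Lahiri (2006) gave a frequency domain theory that allows long memory, and Yau (2012) carried Monti's construction over to autoregressive fractionally integrated moving average (ARFIMA) models. Piyadi Gamage, Ning and Gupta (2016) added the pseudo-observation of Chen, Variyath and Abraham (2008). They showed that the resulting adjusted empirical likelihood (AEL) statistic keeps its chi-square limit, and they compared the shapes of the EL and AEL regions. Higher-order accuracy has also been studied. Liu and Chen (2010) tuned the adjustment for independent data, and Chan, Chen and Yau (2014) bounded the coverage error under Gaussian long memory by $O(\log^3n/n)$ after Bartlett correction.

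These results describe the statistic at or near the true parameter. A confidence region should also shrink to that parameter. For a region defined by estimating equations this requires that the limiting equations have no other root, a requirement that can fail in moment models (Dom\'{\i}nguez and Lobato, 2004; see also Kleibergen, 2005, on score statistics). In Monti's setting it holds: \AA str\"om and S\"oderstr\"om (1974) proved that the limiting likelihood of an ARMA model of the correct orders has exactly one stationary point among stationary invertible models. For ARFIMA models, several modes are met in practice, and the software of Veenstra and McLeod (2025) searches for them. Shi and Yu (2022) study two nearly equivalent ARFIMA$(1,d,0)$ models whose values of $d$ differ by about one, so that they cannot both lie in the range $0<d<1/2$. Am\'endola and Riffo (2026) study the finite-sample likelihoods of moving averages and autoregressions. We know of no earlier result that determines for which orders the limiting ARFIMA score has false roots in this range, or that gives a growing lower bound on their number.

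In this paper we show that the chi-square theorem for the AEL statistic can be strengthened to consistency at all true values only for ARFIMA$(0,d,0)$, and that the failure can be exponentially large in the orders. Section 2 sets out the model and the regions. Section 3 states the classification and the lower bound. Section 4 describes the examples and gives the coverage probability of a false parameter. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

\section{Empirical Likelihood for ARFIMA Models}
Let $Z_1,\dots,Z_T$ be observed from the stationary process
\[
\Phi(B)(1-B)^dZ_t=\Theta(B)\nu_t,
\]
where $B$ is the backward shift, the $\nu_t$ are independent $N(0,\sigma^2)$, $\Phi(z)=1-\sum_{i=1}^p\phi_iz^i$ and $\Theta(z)=1+\sum_{i=1}^q\theta_iz^i$. Let $\cP(p,q)$ be the open set of $\gamma=(\phi,\theta)\in\mathbb R^{p+q}$ for which $\Phi$ and $\Theta$ have no zero in the closed unit disc, have no common factor, and satisfy $\deg\Phi=p$ or $\deg\Theta=q$. The parameter
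\[
\beta=(\gamma,d,\sigma^2)\in\Omega=\cP(p,q)\times(0,\tfrac12)\times(0,\infty)
\]
is identifiable and has dimension $k=p+q+2$. A subscript $0$ marks the true value, which does not depend on $T$.

Write $z=e^{i\omega}$, $x=|1-z|^2$ and $\av{F}=\pi^{-1}\int_0^\pi F(\omega)\,d\omega$. The spectral density is $g_\beta=\sigma^2x^{-d}|\Theta/\Phi|^2/(2\pi)$, and we put $h_\beta=\partial\log g_\beta/\partial\beta$. Let $I$ be the periodogram, $\omega_j=2\pi j/T$ and $n=\lfloor(T-1)/2\rfloor$. The Whittle log-likelihood $-\sum_{j\le n}\{\log g_\beta(\omega_j)+I(\omega_j)/g_\beta(\omega_j)\}$ has gradient $\sum_{j\le n}\psi_j$, where
\[
\psi_j=\Big\{\frac{I(\omega_j)}{g_\beta(\omega_j)}-1\Big\}h_\beta(\omega_j).
\]
Put $\bar\psi=n^{-1}\sum_{j\le n}\psi_j$ and $\psi_{n+1}=-a_n\bar\psi$. In dual form, the AEL statistic and region are
\begin{equation}
W^*(\beta)=2\sup_\xi\sum_{j=1}^{n+1}\log(1+\xi'\psi_j),\qquad \cR_n=\{\beta\in\Omega:W^*(\beta)\le c_n\},\tag{2.1}
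\end{equation}
where $\xi$ ranges over the vectors with all $1+\xi'\psi_j>0$. Throughout, $a_n\ge0$ is any constant sequence with $a_n=o(n)$, and $c_n\to c\in(0,\infty)$ in probability. This covers Yau's statistic ($a_n=0$), the choice $a_n=\max(1,\tfrac12\log n)$ of Piyadi Gamage et al., and Bartlett corrections. Since $\log(1+y)\le y$, we have $W^*(\beta)=0$ whenever $\bar\psi(\beta)=0$.

Let $\delta=d-d_0$ and $f=|\Theta_0/\Phi_0|^2$, and define
\begin{equation}
Q_f(\delta,\gamma)=\av{x^\delta f\,|\Phi/\Theta|^2}.\tag{2.2}
\end{equation}
The logarithm of the integrand has mean zero. By Jensen's inequality $Q_f\ge1$, with equality only at $(0,\gamma_0)$. Up to a constant, the limiting Whittle log-likelihood is $-\log\sigma^2-\sigma_0^2Q_f/\sigma^2$. Its gradient is
\[
M(\beta)=\av{(r_\beta-1)h_\beta},\qquad r_\beta=g_{\beta_0}/g_\beta .
\]
Thus $M(\beta)=0$ exactly when $\nabla Q_f=0$ and $\sigma^2=\sigma_0^2Q_f$. A zero of $M$ in $\Omega$ other than $\beta_0$ is called a \emph{false root}.

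\section{Inconsistency of Adjusted Empirical Likelihood Regions}
Call $\cR_n$ \emph{consistent at} $\beta_0$ if, for every compact $\BB\subset\Omega$ and every neighbourhood $O$ of $\beta_0$, $P(\cR_n\cap\BB\subset O)\to1$. The restriction to compact sets matches the parameter spaces of Yau (2012) and Piyadi Gamage et al.\ (2016).

\begin{thm}
In the Gaussian model of Section 2, $\cR_n$ is consistent at every $\beta_0\in\Omega$ if and only if $p=q=0$. If $p+q\ge1$, then for every $\beta_0$ in a nonempty open set there is a compact $\BB\subset\Omega$, on which $d\neq d_0$, that contains a false root and satisfies
\[
P\{W^*(\beta)=0\text{ for some }\beta\in\BB\}\to1 .
\]
If $p\ge1$, $q=0$ and $\tau>0$, one can arrange that $d-d_0>\frac12-\tau$ on $\BB$.
\end{thm}

When both polynomials are present, there can be many false roots, and they can be local maxima.

\begin{thm}
In the Gaussian model of Section 2, let $m=\min(p,q)\ge1$, and fix $d_0\in(0,\frac12)$, $\sigma_0^2>0$ and $\tau>0$.
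\begin{enumerate}
\item[(a)] For every $\gamma_0$ in a nonempty open subset of $\cP(p,q)$, there are
\[
N=\binom{m+q}{m}
\]
disjoint compact subsets of $\Omega$, all within $|d-d_0|<\tau$, with the following properties. Each contains a local maximum of the limiting Whittle likelihood. With probability tending to one, each contains a whole connected component of $\cR_n$, and that component contains a local maximum of the sample Whittle likelihood.
\item[(b)] Suppose also that $q\ge2$, and let $\frac12>d_1>\dots>d_m>d_0$ be arbitrary. For every $\gamma_0$ in a nonempty open subset of $\cP(p,q)$, there are $\binom{m+q-1}{m}$ disjoint compact sets with the same properties, located so that for each $i=0,1,\dots,m$ at least one of them lies within $|d-d_i|<\tau$.
\end{enumerate}
\end{thm}

Both theorems are proved in the Appendix. If $d$ is fixed at $d_0$, then (2.2) is the ARMA criterion, and the theorem of \AA str\"om and S\"oderstr\"om gives a single stationary point. Freeing that one coordinate can therefore raise the number of local maxima from one to at least $\binom{2p}{p}\sim4^p/\sqrt{\pi p}$ when $p=q$. Part (a) shows that confining $d$ to a short interval around $d_0$ does not help. Part (b) shows that at high orders the values of $d$ in the region can form an arbitrarily fine net of $(d_0,\frac12)$.

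\section{Examples}
\subsection{Confidence Regions}
\subsubsection{ARFIMA$(1,d,0)$ and ARFIMA$(0,d,1)$}
For ARFIMA$(1,d,0)$, the proof of Theorem 1 takes $\phi_0$ close to $1$ and $d_0$ close to $0$. The false root has $0<\phi<1$ and $d$ close to $\frac12$. Both points lie in the rectangle $(0,1)\times(0,\frac12)$ over which Piyadi Gamage et al.\ draw their contours. However long the series, the smallest interval containing the region's values of $d$ is then almost the entire long-memory range. For ARFIMA$(0,d,1)$ the proof takes $\theta_0$ close to $-1$ and $d_0$ close to $\frac12$, and the false root has $d<d_0$.

\subsubsection{ARFIMA$(p,d,p)$}
For $p=1,\dots,5$, Theorem 2(a) gives $2$, $6$, $20$, $70$ and $252$ components. The true model has $p$ pole--zero pairs near $z=1$, on widely separated scales. A true pair that the fitted model ignores creates a narrow spectral peak. The peak is costly unless $d$ exceeds a threshold, so it acts as a barrier between the fit and $d_0$. Once $d>d_0$, the ratio $r_\beta$ contains a fractional power that no rational filter can remove. Each true pair can then hold any number of fitted pairs at its own scale, and the remaining fitted pairs can stay away from $z=1$. There are $\binom{2p}{p}$ ways to distribute $p$ fitted pairs among these $p+1$ places, and each gives a local maximum.

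\subsection{Coverage Probabilities}
A false root that is at least as persistent as the truth is covered more often than the truth.

\begin{thm}
In the Gaussian model of Section 2, let $\beta_*$ be a false root with $d_*\ge d_0$. Put $r=r_{\beta_*}$, $h=h_{\beta_*}$, $\Sigma_1=\av{r^2hh'}$ and $\Sigma_2=\av{(r-1)^2hh'}$. Then
\[
W^*(\beta_*)\xrightarrow{d}\sum_{i=1}^k\lambda_i\chi^2_{1,i},
\]
where the $\chi^2_{1,i}$ are independent and the $\lambda_i$ are the eigenvalues of $(\Sigma_1+\Sigma_2)^{-1}\Sigma_1$. All the $\lambda_i$ lie in $(0,1)$, so
\[
\lim P(\beta_*\in\cR_n)>P(\chi_k^2\le c)=\lim P(\beta_0\in\cR_n).
\]
For every $p\ge1$ and $q\ge0$, such a root exists for all $\beta_0$ in a nonempty open set.
\end{thm}

Hence the AEL test of $\beta=\beta_*$ has limiting power strictly below its level against the fixed alternative $\beta_0$.

\section{Discussion}
The results do not contradict the chi-square limit at $\beta_0$. They show that correct coverage does not make the region consistent, and that neither the adjustment nor a Bartlett factor can do so. Indeed, the zeros of $W^*$ in Theorem 1 are present for every $a_n$, even one chosen from the data. A remedy must use information beyond the score at the tested point. For example, one can intersect $\cR_n$ with a slowly shrinking ball around the global Whittle maximizer over a compact set containing $\beta_0$. That estimator is consistent, so the limiting coverage is unchanged.

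Our true values have roots near one, and in Theorem 2 their distances from one are very widely separated. The sample size needed to resolve all the components may therefore be enormous. We make no claim about the particular parameter values simulated by Piyadi Gamage et al. Nor do we claim that $\binom{m+q}{m}$ is the largest possible number of local maxima.

\section*{Appendix}
We write $F\lesssim G$ for $F\le CG$ with a constant $C$, and $F\asymp G$ when this holds in both directions. The digamma function is $\Psi$.

\subsection*{A.1 From the limiting criterion to the sample}
Let $Y_j=I(\omega_j)/g_{\beta_0}(\omega_j)$. The first lemma is a standard type of estimate; compare Robinson (1995).

\begin{lem}
There are independent standard exponential variables $Y_1^0,\dots,Y_n^0$ such that $\|Y_j-Y_j^0\|_{L^s}\le C_sj^{-1/2}$ for every $s\ge1$. For real constants $b_j$,
\[
\Big\|\sum_{j\le n}b_j(Y_j-Y_j^0)\Big\|_{L^2}\lesssim\max_j|b_j|\log^2n .
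\]
\end{lem}
\begin{proof}
Let $H$ be the transfer function from $\nu$ to $Z$. Put
\[
\zeta_j=\frac{\sum_tZ_te^{-it\omega_j}}{\sigma_0\sqrt T\,H(\omega_j)},\qquad \zeta_j^0=\frac{\sum_t\nu_te^{-it\omega_j}}{\sigma_0\sqrt T},\qquad Y_j^0=|\zeta_j^0|^2 ,
\]
so that $Y_j=|\zeta_j|^2$. With $H_j(u)=H(\omega_j+u)/H(\omega_j)$, the quantities $\mathrm E|\zeta_j-\zeta_j^0|^2$ and $\mathrm EY_j-1$ are the integrals of $|H_j-1|^2$ and $|H_j|^2-1$ against the Fej\'er kernel. This kernel is $\lesssim\min\{T,(Tu^2)^{-1}\}$ on $[-\pi,\pi]$. For $|u|\le\omega_j/2$ we have $|H_j-1|\lesssim|u|/\omega_j$. Elsewhere $|H_j|^2\lesssim1+(\omega_j/|1-e^{i(\omega_j+u)}|)^{2d_0}$, and $2d_0<1$. Integration gives
\[
\mathrm E|\zeta_j-\zeta_j^0|^2\lesssim1/j,\qquad|\mathrm EY_j-1|\lesssim\log(2j)/j .
\]
Gaussianity now gives the first claim, and the second estimate bounds the mean of the sum.

For its variance, write the real and imaginary parts of $\zeta-\zeta^0$ and $\zeta+\zeta^0$ as $U\mathsf Z$ and $V\mathsf Z$, with $\mathsf Z$ standard normal. The sum is $\mathsf Z'U'DV\mathsf Z$ with $D$ diagonal, so its variance is at most $2\max_jb_j^2\,\|U\|_F^2\|V\|_{\rm op}^2$. Finally $\|U\|_F^2\lesssim\log n$ and $\|V\|_{\rm op}\lesssim1+\|U\|_F$.
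\end{proof}

\begin{lem}
Let $\BB\subset\Omega$ be compact.
(i) The Whittle log-likelihood divided by $n$, and its gradient $\bar\psi$, converge in probability to their limits in Section 2, uniformly on $\BB$.
(ii) If $M$ has no zero in $\BB$, then $\inf_\BB W^*\to\infty$ in probability.
\end{lem}
\begin{proof}
Fix $\rho\in(2d_0,1)$. The averages in (i) are combinations of terms $n^{-1}\sum F_\beta(\omega_j)Y_j$ and $n^{-1}\sum F_\beta(\omega_j)$, with $F$ continuous on $\BB\times(0,\pi]$ and $|F_\beta|\lesssim\omega^{-\rho}$. The frequencies below $\omega_*$ contribute $O(\omega_*^{1-\rho})$ to the expected supremum. On $[\omega_*,\pi]$, approximate $F_\beta$ uniformly by step functions and use Lemma 1 and the law of large numbers. Each term converges uniformly to $\av{F_\beta}$, which proves (i).

The same bounds give $\sup_\BB\sum_{j\le n}|\psi_j|=O_p(n)$. All moments of $Y_j$ are bounded, so $K_n=a_n+\sup_\BB\max_{j\le n}|\psi_j|=o_p(n)$. Choose $t_n$ with $t_nK_n=o_p(1)$ and $nt_n\to\infty$, and take $\xi=t_n\bar\psi/|\bar\psi|$ in (2.1). Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, uniformly on $\BB$,
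\[
\tfrac12W^*\ge nt_n|\bar\psi|-t_n^2K_n\sum_{j\le n}|\psi_j|-o_p(1)=nt_n\{|M|-o_p(1)\}-o_p(1).\qedhere
\]
\end{proof}

Let $X$ be a compact set of values of $(\delta,\gamma)$ with $\gamma\in\cP(p,q)$. Call $X$ a \emph{well} for $f$ if every minimizer of $Q_f$ on $X$ is an interior point. Call it a \emph{sign box} if it is a rectangle in some smooth coordinates and each partial derivative of $Q_f$ has opposite strict signs on the corresponding two faces. A sign box contains a critical point by the Poincar\'e--Miranda theorem. Both properties survive small $C^1$ perturbations of $Q_f$, and in particular small changes of $\gamma_0$.

\begin{lem}
Let $X$ be a well or a sign box on which $d_0+\delta\in(0,\frac12)$. Let $\BB_X\subset\Omega$ consist of the $\beta$ with $(\delta,\gamma)\in X$ and $\frac12\le\sigma^2/\sigma_0^2\le2\max_XQ_f$. Then $\BB_X$ contains a zero of $M$ and, with probability tending to one, a zero of $W^*$. If $X$ is a well, $\BB_X$ has the properties listed in Theorem 2(a).
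\end{lem}
\begin{proof}
Maximizing the sample likelihood over $\sigma^2$ leaves the problem of minimizing
\[
\hat Q=\exp\Big\{\frac1n\sum_{j\le n}\log\big(x^{-d}|\Theta/\Phi|^2\big)(\omega_j)\Big\}\cdot\frac1n\sum_{j\le n}Y_j\big(x^\delta f|\Phi/\Theta|^2\big)(\omega_j).
\]
By the proof of Lemma 2(i), $\hat Q\to Q_f$ in $C^1(X)$, and the maximizing $\sigma^2$ tends uniformly to $\sigma_0^2Q_f$. So $Q_f$ has a critical point in $X$, and with probability tending to one so does $\hat Q$. These give zeros of $M$ and $\bar\psi$ in $\BB_X$.

If $X$ is a well, the critical points can be taken to be the minimizers on $X$, which give local maxima of the two likelihoods. By Sard's theorem, $Q_f$ has a regular value $v$ with $\min_XQ_f<v<\min_{\partial X}Q_f$. The open set
\[
O=\{\beta:(\delta,\gamma)\in X,\ Q_f<v,\ \tfrac12<\sigma^2/\sigma_0^2<2v\}
\]
has no zero of $M$ on its boundary. With probability tending to one, $\cR_n$ misses $\partial O$ by Lemma 2(ii), while the sample local maximum lies in $O\cap\cR_n$. Its component then lies in $O\subset\BB_X$.
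\end{proof}

\subsection*{A.2 Proof of Theorem 2}
For $t\ge0$ put
\[
A_t=|1-e^{-t}z|^2,\qquad L_t=e^tA_t=4\sinh^2(t/2)+x,
\]
and for $t>0$ let $P_t=\partial_t\log L_t$, the Poisson kernel at $e^{-t}$. For $0<t\le1$, $0<\omega\le\pi$ and $\delta$ in a compact subset of $(0,\frac12)$,
\begin{equation}
L_t\asymp t^2+\omega^2,\quad P_t\asymp\frac{t}{t^2+\omega^2},\quad\av{x^\delta/L_t}\asymp t^{2\delta-1},\quad\av{x^\delta P_t}\asymp t^{2\delta}.\tag{A.1}
\end{equation}
We also use the order-$p$ prediction variance of fractional noise, which follows from the partial autocorrelations in Hosking (1981):
\begin{equation}
s_p(\delta)=\min_{\phi\in\mathbb R^p}\av{x^\delta|\Phi|^2}=\frac{\Gamma(p+1)\Gamma(p+1+2\delta)}{\Gamma(p+1+\delta)^2},\qquad|\delta|<\tfrac12.\tag{A.2}
\end{equation}
It is strictly increasing for $\delta>0$, because $(\log s_p)'=2\Psi(p+1+2\delta)-2\Psi(p+1+\delta)$.

The construction changes the orders as it goes, so below $Q_f$ and wells are considered for arbitrary orders $(p',q')$ and any positive continuous $f$. Let $[\delta',\delta'']\subset(0,\frac12)$ and let $D\subset\cP(p',q')$ be compact. Call $[\delta',\delta'']\times D$ a \emph{half-well} for $f$ if all minimizers of $Q_f$ on it lie in $[\delta',\delta'')\times\operatorname{int}D$. For orders $(0,0)$, $D$ is a single point and equals its interior.

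The next lemma starts the construction. Inserting a cancelling pole--zero pair, as in its proof, is a classical device in rational approximation; see Baratchart (1986).

\begin{lem}
Fix orders $(p',q')$, and let $s(\delta)=\inf_{\cP(p',q')}Q_1(\delta,\cdot)$ for $0<\delta<\frac12$. Then $s(\delta)>1$, and $s(\delta)\to1$ as $\delta\downarrow0$. If $\delta'<\delta''$ and $s(\delta')<s(\delta'')$, there is a half-well $[\delta',\delta'']\times D$ for $f=1$.
\end{lem}
\begin{proof}
Let $\mathcal K$ be the compact set of coefficient vectors for which $\Phi$ and $\Theta$ have no zero in the open unit disc. By Fatou's lemma, $Q_1$ is lower semicontinuous on $(0,\frac12)\times\mathcal K$. Fix $\delta$, take a minimizer in $\mathcal K$, and cancel common factors to get $\tilde\Phi/\tilde\Theta$. The integral is finite and $\delta<\frac12$, so $\tilde\Theta$ has no zero on the circle. Thus $w=x^\delta|\tilde\Phi/\tilde\Theta|^2$ is continuous, and $w(0)=0$.

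Suppose $\deg\tilde\Phi<p'$ and $\deg\tilde\Theta<q'$. We may then multiply the filter by $(1-\lambda'z)/(1-\lambda z)$. Differentiating in $\lambda'$ at $\lambda'=\lambda$ gives $\sum_{j\ge1}\lambda^{j-1}\av{w\cos j\omega}=0$ for all $|\lambda|<1$. Hence $w$ is constant, which is impossible. So nothing was cancelled and one degree is full. Next, the unrestricted minimizer of $\av{|\Phi|^2x^\delta/|\Theta|^2}$ over $\phi$ is unique. It is a prediction polynomial, so it has no zero in the closed disc, and it must be $\Phi$. Every minimizer therefore lies in $\cP(p',q')$.

Jensen's inequality gives $s>1$, and $s(\delta)\le\av{x^\delta}\to1$. The minimizers over $[\delta',\delta'']\times\mathcal K$ form a compact subset of $[\delta',\delta'')\times\cP(p',q')$. Choose $D$ to contain their $\gamma$-coordinates in its interior.
\end{proof}

The main step shows that a true root near one can hold any number of fitted roots.

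\begin{lem}
Fix $\ell\ge1$, a constant $C_0$, and a compact set $\Delta\subset(0,\frac12)$. Let $w$ satisfy $C_0^{-1}x^\delta\le w\le C_0x^\delta$ for some $\delta\in\Delta$, and let $0\le\eps\le\eta^2$. Consider
\[
J=\av{w\,\frac{A_\eta}{A_\eps}\prod_{i=1}^\ell\frac{A_{u_i}}{A_{v_i}}},\qquad0\le u_1\le v_1\le\dots\le u_\ell\le v_\ell\le\eta,
\]
where $u_1$ is held at $0$ if $\eps=0$. As $\eta\to0$, uniformly in $w$ and $\eps$,
\[
\av w-o(1)\le\min J\le\av w .
\]
For $\eta$ small enough, again uniformly, every minimizer satisfies all the ordering constraints strictly, except that $u_1=0$ when $\eps=0$.
\end{lem}
\begin{proof}
The minimum exists by Fatou's lemma. Put $E=\bigcup_i[u_i,v_i]$ and
\[
R_E=\prod_i\frac{L_{u_i}}{L_{v_i}}=\exp\Big(-\int_EP_t\,dt\Big),\qquad r_E=wR_E\frac{L_\eta}{L_\eps}.
\]
Then $J=e^{|E|-\eta+\eps}\av{r_E}$.

\emph{Step 1: the value.} Since $R_E\ge L_0/L_\eta$, we have $r_E\ge w_-:=wL_0/L_\eps$. By (A.1), $\av{w-w_-}\lesssim\eps^{1+2\delta}=o(\eta)$. The choice $E=[\eps,\eta]$ gives $J=\av w$. This proves the first claim.

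For $E_1=[0,s]$ with $s=\eta^{1+\delta}$, we have $r_{E_1}\le wL_\eta/L_s$. Hence
\[
\av{r_{E_1}}\le\av w+O(\eta^2s^{2\delta-1})=\av w+o(\eta).
\]
From now on let $E$ be a minimizer. Comparison with $E_1$ gives $\av{r_E}\le e^s\av{r_{E_1}}\le\av w+o(\eta)$. Therefore $\av{r_E}\asymp1$, and the nonnegative function $r_E-w_-$ has mean $o(\eta)$. Define
\[
U(t)=\av{r_EP_t}/\av{r_E}.
\]
Since $P_\eta\lesssim1/\eta$, we obtain $U(\eta)\lesssim\av{wP_\eta}+o(1)=o(1)$.

\emph{Step 2: first variations.} Adding to $E$ an interval of length $y$ at $t>0$ changes $\log J$ by $y\{1-U(t)\}+o(y)$. Removing one has the opposite effect. Discard isolated points, and write $E$ as a union of $\ell'\le\ell$ disjoint closed intervals of positive length. Since $U(\eta)<1$, we have $\eta\notin E$. At each positive endpoint $t$ of $E$, $U(t)=1$.

If $\eps=0$, then $E$ contains some $[0,v]$ with $v>0$, because $x^{\delta-1}$ is not integrable. Then $r_E/x^\delta$ is bounded, so $U(t)\to0$ as $t\downarrow0$.

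If $\eps>0$, then $0\notin E$. To see this, remove $[0,y]$ from $E$. The densities $r_{E\setminus[0,y]}$ are all at most $wL_\eta/L_\eps$, so by (A.1) the derivative of $\log J$ in $y$ tends to $-1$ as $y\downarrow0$.

It remains to show $\ell'=\ell$. If $\ell'<\ell$, we may also add a new interval or cut a hole, and so
\begin{equation}
U\ge1\text{ on }E\setminus\{0\},\qquad U\le1\text{ on }(0,\eta)\setminus E.\tag{A.3}
\end{equation}
For $\eps=0$ this contradicts $U(0+)=0$.

\emph{Step 3: (A.3) is impossible for $\eps>0$.} The implied constants here depend only on $\ell$, $C_0$ and $\Delta$. Let $[u,v]$ be a component of $E$ with $v\ge2u$. On $u\le\omega\le v$, the function $L_\eta$ and the factors of $R_E$ from other components are comparable to quantities free of $\omega$. Thus
\[
r_E(\omega)\asymp K\,\omega^{2\delta}\frac{\omega^2}{\eps^2+\omega^2}\qquad(u\le\omega\le v)
\]
for some $K$. The identity $U(v)=1$ bounds the average of $r_E$ over $[v/2,v]$ by a constant. As the last fraction is increasing, $r_E(\omega)\lesssim(\omega/v)^{2\delta}$ on $[u,v]$.

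Let $t=\sqrt{uv}$. We have $P_t\lesssim(u/t)P_u$ on $[0,u]$ and $P_t\lesssim(t/v)P_v$ on $[v,\pi]$. Using $U(u)=U(v)=1$, (A.1) and (A.3), we get
\[
1\le U(t)\lesssim(u/v)^{1/2}+(u/v)^\delta .
\]
So $v\lesssim u$ for every component, and hence $R_E\gtrsim1$.

There is now a $t\asymp\eps$ with $U(t)\le1$. Take $t=\eps$ if $\eps\notin E$, and otherwise take the right endpoint of the component containing $\eps$. But the frequencies in $[\eps/2,\eps]$ alone give
\[
U(t)\gtrsim\eta^2\eps^{2\delta-2}\ge\eps^{2\delta-1}\to\infty .
\]
This contradiction completes the proof.
\end{proof}

\begin{lem}
Let $X=[\delta',\delta'']\times D$, with $[\delta',\delta'']\subset(0,\frac12)$ and $D\subset\cP(p',q')$ compact. Fix $\delta_*\in(0,\frac12)$ and put $\eps=\eta^{2/(1-2\delta_*)}$. The following hold for all small $\eta>0$.
\begin{enumerate}
\item[(i)] Let $X$ be a well (half-well) for $f$. For a fixed $l\ge1$, there is a well (half-well) $[\delta',\delta'']\times D'$ for $fA_\eta/A_\eps$, of orders $(p'+l,q'+l)$. For a fixed $l\ge0$, there is one for $fA_\eta$, of orders $(p'+l,q'+l+1)$. Every element of $D'$ arises from one of $D$ by multiplying $\Phi$ and $\Theta$ by factors $1-e^{-t}z$ with $0<t<\eta$.
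\item[(ii)] If $X$ is a well for $f$ and $\delta_*<\delta'$, then $X$ is a well for $fA_\eta/A_\eps$.
\item[(iii)] If $X$ is a half-well for $f$, $\delta_*=\delta'$, and $\delta_-\in(0,\delta')$ is fixed, then $[\delta_-,\delta'']\times D$ is a well for $fA_\eta/A_\eps$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $w=x^\delta f|\Phi/\Theta|^2$, so that $w\asymp x^\delta$ uniformly for $\gamma\in D$.

(i) Apply Lemma 5 with $\ell=l$ in the first case. In the second, apply it with $\ell=l+1$ and $\eps$ replaced by $0$, so that $A_{u_1}$ cancels $A_0$. In both cases $J$ is the new criterion, with the $u_i$ giving new autoregressive roots and the $v_i$ new moving average roots.

Minimize $J$ jointly over $X$ and the closed simplex of free variables $(u,v)$. The minimizers form a nonempty compact set, by lower semicontinuity. By Lemma 5 they satisfy $Q_f(\delta,\gamma)\le\min_XQ_f+o(1)$, so they avoid the part of $\partial X$ excluded in the definition of a well (half-well). Their $(u,v)$-coordinates lie in the open simplex, hence in the interior of a compact subset $\mathcal S$ of it.

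Let $D'$ be the image of $D\times\mathcal S$ under multiplication of the polynomials. For small $\eta$ the new roots differ from each other and from all roots occurring in $D$. The image therefore lies in $\cP$ for the new orders, and the multiplication map is a local diffeomorphism. It takes interior points to interior points, which proves (i).

(ii), (iii) We have
\[
Q_{fA_\eta/A_\eps}=e^{\eps-\eta}\big\{Q_f+(L_\eta-L_\eps)\av{w/L_\eps}\big\},
\]
and by (A.1) the added term is $\asymp\eta^2\eps^{2\delta-1}=\eps^{2(\delta-\delta_*)}$. In (ii) it tends to zero uniformly. In (iii) it is nonnegative, and it tends locally uniformly to $\infty$ for $\delta<\delta'$ and to $0$ for $\delta>\delta'$. Every limit point of minimizers as $\eta\to0$ therefore minimizes $Q_f$ on $X$. All such points lie in $(\delta_-,\delta'')\times\operatorname{int}D$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
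Take $\frac12>\delta_1>\dots>\delta_m>\delta_{m+1}=0$, to be specified below. We choose $\eta_1,\dots,\eta_q$ in turn, each sufficiently small, and put $\eps_i=\eta_i^{2/(1-2\delta_i)}$ for $i\le m$. Let $f_0=1$ and
\[
f_i=f_{i-1}A_{\eta_i}/A_{\eps_i}\quad(i\le m),\qquad f_i=f_{i-1}A_{\eta_i}\quad(m<i\le q).
\]
Then $f_q=|\Theta_0/\Phi_0|^2$ for
\[
\Phi_0=\prod_{i\le m}(1-e^{-\eps_i}z),\qquad\Theta_0=\prod_{i\le q}(1-e^{-\eta_i}z),
\]
and this pair lies in $\cP(p,q)$.

Consider the vectors $\mathbf m=(m_0,\dots,m_q)$ of nonnegative integers with sum $m$. There are $\binom{m+q}{m}$ of them, and exactly one has $m_1,\dots,m_m$ all positive. For each of the others, let $j\in\{1,\dots,m\}$ be the first index with $m_j=0$. Start from a half-well $[\delta_j,\delta'']\times D$ for $f_0$, of orders $(m_0+p-m,m_0)$, whose existence is checked below. Pass from $f_{i-1}$ to $f_i$ as follows.
\begin{itemize}
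\item If $i>m$ or $m_i\ge1$, use Lemma 6(i) with $l=m_i$.
\item If $i=j$, use Lemma 6(iii) with some $\delta_-\in(\delta_{j+1},\delta_j)$. The half-well becomes a well.
\item If $j<i\le m$ and $m_i=0$, use Lemma 6(ii), which applies because $\delta_i<\delta_-$.
\end{itemize}
Each step imposes finitely many smallness conditions on $\eta_i$, so one choice serves all $\mathbf m$. The result is a well $X_{\mathbf m}$ for $f_q$, of orders $(p,q)$, on which $\delta_-\le\delta\le\delta''$.

We also require $e^{-\eta_i}$ to exceed the modulus of every reciprocal root occurring in the compact sets built before step $i$. Then, throughout $X_{\mathbf m}$ and for each $i\ge1$, $\Phi$ has exactly $m_i$ reciprocal roots in $(e^{-\eta_i},e^{-\eta_{i+1}})$, where $\eta_{q+1}=0$. So these wells are disjoint. A small closed ball around $(0,\gamma_0)$ is one more well, disjoint from the rest because they have $\delta>0$.

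For (a), fix $0<\delta''<\min(\tau,\frac12-d_0)$. Take $\delta_1$ so small that $s(\delta)<s(\delta'')$ for $0<\delta\le\delta_1$ and for all $m+1$ starting orders. Lemma 4 shows that this is possible and supplies the initial half-wells. We obtain $\binom{m+q}{m}$ wells.

For (b), put $\delta_i=d_i-d_0$ and use only the vectors with $m_0=0$. For their starting orders $s=s_{p-m}$, which is strictly increasing by (A.2). So we may take $\delta''$ and $\delta_-$ as close to $\delta_j$ as we wish. This gives $\binom{m+q-1}{m}$ wells, counting the true one. Every $j$ occurs: set $m_1=\dots=m_{j-1}=1$ and $m_j=0$, and add the remaining units to any coordinate in $\{1,\dots,q\}\setminus\{j\}$. Such a coordinate exists since $q\ge2$.

The wells persist for nearby $\gamma_0$, and Lemma 3 completes the proof.
\end{proof}

\subsection*{A.3 Proof of Theorem 1}
If $p=q=0$, then $Q_f=\av{x^\delta}$ is strictly convex, with its minimum at $\delta=0$. There is no false root, and Lemma 2(ii) gives consistency.

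In the other cases, by Lemma 3, it suffices to find a well or a sign box on which $\delta\ne0$ and $d_0+\delta\in(0,\frac12)$. These conditions are open in $\beta_0$. For $p,q\ge1$, the proof of Theorem 2(a) supplies a well. Two cases remain.

\medskip\noindent\emph{The case $p\ge1$, $q=0$.}
Take $\Phi_0=1-e^{-\eps}z$, so that $f=e^\eps/L_\eps$. Put
\[
S_\eps(\delta)=\min_\phi\av{|\Phi|^2x^\delta/L_\eps},\qquad\kappa=\av{x^\delta/L_\eps},\qquad V_j=\av{(1-\cos j\omega)x^\delta/L_\eps}.
\]
Then $S_\eps=\det\mathsf T_{p+1}/\det\mathsf T_p$, where $\mathsf T_l$ is the $l\times l$ matrix $(\kappa-V_{|i-j|})$. Differencing rows and columns gives $\det\mathsf T_l=\kappa\,\mathcal A_l(V)+\mathcal B_l(V)$. Here $\mathcal A_l$ and $\mathcal B_l$ are polynomials, and $\mathcal A_l(V)$ is the Toeplitz determinant of order $l-1$ for the weight $x^{\delta+1}/L_\eps$. Hence
\[
S_\eps=F(V,1/\kappa),\qquad F(V,y)=\frac{\mathcal A_{p+1}(V)+y\mathcal B_{p+1}(V)}{\mathcal A_p(V)+y\mathcal B_p(V)} .
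\]
As $\eps\to0$, dominated convergence shows that $V$ and $\partial_\delta V$ tend to their values $V^0$ and $\partial_\delta V^0$ at $\eps=0$. Also $\mathcal A_p(V^0)>0$. So $G(\delta,y)=F(V^0(\delta),y)$ is smooth near $(\frac12,0)$.

By (A.2), $G(\delta,0)=s_{p-1}(\delta)$ for $0<\delta<\frac12$. For $\delta$ slightly above $\frac12$, the weight $x^{\delta-1}$ is integrable, and
\[
G\{\delta,y_0(\delta)\}=s_p(\delta-1),\qquad y_0(\delta)=1/\av{x^{\delta-1}}=\Gamma(\delta)^2/\Gamma(2\delta-1).
\]
We have $y_0(\frac12)=0$ and $y_0'(\frac12)=2\pi$. Therefore, at $(\frac12,0)$,
\[
\partial_\delta G=s_{p-1}'(\tfrac12),\qquad\partial_\delta G+2\pi\,\partial_yG=s_p'(-\tfrac12),
\]
where the formula in (A.2) is extended analytically to the endpoints.

At $\delta=\frac12$ we have $\kappa\sim\pi^{-1}\log(1/\eps)$ and $\partial_\delta\kappa\sim-\pi^{-1}\log^2(1/\eps)$. Thus $1/\kappa\to0$ and $\partial_\delta(1/\kappa)\to\pi$. Since $s_{p-1}(\frac12)=s_p(-\frac12)$, it follows that
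\[
S_\eps'(\tfrac12)\to\tfrac12\{s_{p-1}'(\tfrac12)+s_p'(-\tfrac12)\}=s_{p-1}(\tfrac12)\{\Psi(p)+\Psi(p+1)-2\Psi(p+\tfrac12)\}.
\]
This limit is negative, because $\Psi$ is strictly concave.

For fixed $\delta\in(0,\frac12)$, we have $\kappa\to\infty$ and so $S_\eps(\delta)\to s_{p-1}(\delta)$, which is strictly increasing. We may assume $\tau<\frac12$. For small $\eps$, the mean value theorem and continuity then give points $\frac12-\tau<\delta'<\delta''<\frac12$ with
\[
S_\eps'(\delta')>0>S_\eps'(\delta'').
\]
Let $\phi(\delta)$ be the minimizing coefficients. They form a prediction polynomial, so they lie in $\cP(p,0)$. In the coordinates $\delta$ and $b=\mathsf T_p^{1/2}\{\phi-\phi(\delta)\}$, we have $Q_f=e^\eps\{S_\eps(\delta)+|b|^2\}$. The product of $[\delta',\delta'']$ and a small cube around $b=0$ is therefore a sign box. Take $0<d_0<\frac12-\delta''$. For $p=1$ and small $\eps$, note that $\phi(\delta)=1-V_1/\kappa\in(0,1)$.

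\medskip\noindent\emph{The case $p=0$, $q\ge1$.}
We first use the boundary model $f=x$ with $q=1$. Write $\alpha=1+\delta\in[\frac12,1)$ and $\Theta=1-\lambda z$ with $0<\lambda<1$. The Fourier coefficients of $x^\alpha$ are
\[
\rho_j=\av{x^\alpha\cos j\omega}=\frac{(-1)^j\Gamma(1+2\alpha)}{\Gamma(1+\alpha+j)\Gamma(1+\alpha-j)}.
\]
Using rising factorials, put $b_j=(1-\alpha)_j/(1+\alpha)_j$. Then $b_0=1$ and $b_j-b_{j-1}=2\rho_j/\rho_0$, so
\begin{equation}
Q=\av{\frac{x^\alpha}{|1-\lambda z|^2}}=\frac{\rho_0+2\sum_{j\ge1}\rho_j\lambda^j}{1-\lambda^2}=\frac{\rho_0}{1+\lambda}\sum_{j\ge0}b_j\lambda^j.\tag{A.4}
\end{equation}
Consequently
\begin{equation}
(1+\lambda)^2\,\partial_\lambda Q/\rho_0=b_1-1+\sum_{j\ge1}\{(j+1)b_{j+1}+(j-1)b_j\}\lambda^j.\tag{A.5}
\end{equation}
The constant term is negative. The other coefficients are positive, and their sum diverges because $b_j\asymp j^{-2\alpha}$. So (A.5) has a unique zero $\lambda(\alpha)\in(0,1)$. It is simple, depends smoothly on $\alpha$, and minimizes $Q$. Put $S(\alpha)=Q\{\alpha,\lambda(\alpha)\}$.

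At $\alpha=\frac12$, $b_j=1/(2j+1)$, and the right side of (A.5) is at least
\[
-\frac23+\frac25\lambda+\frac{22}{35}\lambda^2+\frac{46}{63}\frac{\lambda^3}{1-\lambda}.
\]
At $\lambda=11/20$ this exceeds $-\frac23+0.22+0.19+0.26>0$. Hence $\lambda(\frac12)<11/20$. Also at $\alpha=\frac12$, the reflection formula for $\Psi$ gives
\[
\frac{\partial_\alpha\rho_j}{\rho_0}=\frac{\Psi(j+\frac32)+\Psi(j-\frac12)-2\Psi(2)}{4j^2-1}.
\]
This equals $4\log2-2$ for $j=0$ and $-\frac13(4\log2-\frac23)$ for $j=1$. It is positive for $j\ge2$, since the numerator increases with $j$ and equals $\frac{46}{15}-4\log2>0$ at $j=2$. By (A.4),
\[
\frac{1-\lambda(\frac12)^2}{\rho_0}\,S'(\tfrac12)\ge4\log2-2-\frac23\Big(4\log2-\frac23\Big)\frac{11}{20}=\frac{114\log2-79}{45}>0,
\]
where we used $\log2>0.693$.

On the other hand, $S>1$ by Jensen's inequality, while $\limsup_{\alpha\uparrow1}S(\alpha)\le\inf_\lambda2/(1+\lambda)=1$. So there are $\frac12<\alpha'<\alpha''<1$ with $S'(\alpha')>0>S'(\alpha'')$. A thin rectangle over $[\alpha',\alpha'']$, in the coordinates $\alpha$ and $\lambda-\lambda(\alpha)$, is a sign box.

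We next raise the order by one. Suppose $X$ is a sign box over $[\alpha',\alpha'']$ for $Q=\av w$, where $w=x^\delta f/|\Theta|^2\asymp x^\alpha$. Fix $K>1/(1-\alpha'')$. Replace $f$ by $fA_\eta$, and replace $\Theta$ by $(1-e^{-v}z)\Theta$ with $\eta^K\le v\le\eta$. The new criterion is
\[
\tilde Q=e^{v-\eta}\av{wL_\eta/L_v}.
\]
Here $0\le L_\eta/L_v-1\lesssim\eta^2/x$, and $x^{\alpha'-1}(1+|\log x|)$ is integrable. So $\tilde Q$ and its derivatives in the old coordinates converge uniformly to those of $Q$ as $\eta\to0$. In the new coordinate,
\[
\partial_v\log\tilde Q=1-\frac{\av{wP_vL_\eta/L_v}}{\av{wL_\eta/L_v}} .
\]
At $v=\eta$ the fraction tends to $0$. At $v=\eta^K$, the frequencies in $[v/2,v]$ show that it is $\gtrsim\eta^2v^{2\alpha-2}\ge\eta^{2-2K(1-\alpha'')}\to\infty$. For small $\eta$ the new root differs from the old ones, so $X\times[\eta^K,\eta]$ is a sign box of the next order.

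After $q-1$ such steps we have a sign box of orders $(0,q)$ for $f=x\prod_{i<q}A_{\eta_i}$. Finally replace the factor $x$ in $f$ by $A_\eta$. Since $A_\eta\to x$ uniformly and $\delta\ge\alpha'-1>-\frac12$, this is a small $C^1$ perturbation of $Q_f$. The new $f$ belongs to an invertible moving average of order $q$. Any $d_0\in(1-\alpha',\frac12)$ gives $0<d_0+\delta<d_0$ on the box. This proves Theorem 1.\qed

\subsection*{A.4 Proof of Theorem 3}
Since $d_*\ge d_0$, the function $r$ is bounded, and $|h|\lesssim1+|\log\omega|$. Write $r_j$ and $h_j$ for their values at $\omega_j$. Then
\[
\sum_{j\le n}\psi_j=\sum_{j\le n}r_jh_j(Y_j^0-1)+\sum_{j\le n}r_jh_j(Y_j-Y_j^0)+\sum_{j\le n}(r_j-1)h_j .
\]
The second sum is $O_p(\log^3n)$ by Lemma 1. The third is $O(\log^2n)$, because $\av{(r-1)h}=0$ and $(r-1)h$ has total variation $O(\log^2n)$ on $[\omega_1,\pi]$. Lyapunov's theorem applied to the first sum gives $\sqrt n\,\bar\psi\xrightarrow{d}N(0,\Sigma_1)$.

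Lemma 1 and the identity $\mathrm E(r_jY_j^0-1)^2=r_j^2+(r_j-1)^2$ give
\[
n^{-1}\sum_{j\le n}\psi_j\psi_j'\xrightarrow{p}\Sigma:=\Sigma_1+\Sigma_2,\qquad\max_{j\le n}|\psi_j|=o_p(\sqrt n).
\]
Also $\psi_{n+1}=o_p(\sqrt n)$, as $a_n=o(n)$.

The components of $h$ are linearly independent. Indeed, the $d$-component is the only unbounded one, the $\sigma^2$-component is a nonzero constant, and the remaining ones have mean zero and are independent for $\gamma\in\cP(p,q)$. Moreover $r$ is positive and analytic on $(0,\pi)$, and it is not identically $1$. So $\Sigma_1$ and $\Sigma_2$ are positive definite, and all $\lambda_i\in(0,1)$.

Put $\xi=b/\sqrt n$ in (2.1). Uniformly for bounded $b$,
\[
2\sum_{j\le n+1}\log(1+b'\psi_j/\sqrt n)=2\sqrt n\,b'\bar\psi-b'\Sigma b+o_p(1).
\]
The left side is concave in $b$, so $W^*(\beta_*)=n\bar\psi'\Sigma^{-1}\bar\psi+o_p(1)$. This gives the stated limit. The same argument with $r\equiv1$ gives the known $\chi_k^2$ limit at $\beta_0$, and the strict inequality follows from $\lambda_i<1$. Finally, the false roots constructed above for $p\ge1$ all have $d_*>d_0$.\qed

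\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Am\'endola, C. and Riffo, G. (2026). Likelihood geometry of moving average and autoregressive processes. arXiv:2607.04046.
\item \AA str\"om, K. J. and S\"oderstr\"om, T. (1974). Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. \emph{IEEE Trans. Automat. Control} 19, 769--773.
\item Baratchart, L. (1986). Existence and generic properties of $L^2$ approximants for linear systems. \emph{IMA J. Math. Control Inform.} 3, 89--101.
\item Chan, N. H., Chen, K. and Yau, C. Y. (2014). On the Bartlett correction of empirical likelihood for Gaussian long-memory time series. \emph{Electron. J. Statist.} 8, 1460--1490.
\item Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. \emph{J. Comput. Graph. Statist.} 17, 426--443.
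\item Dom\'{\i}nguez, M. A. and Lobato, I. N. (2004). Consistent estimation of models defined by conditional moment restrictions. \emph{Econometrica} 72, 1601--1615.
\item Hosking, J. R. M. (1981). Fractional differencing. \emph{Biometrika} 68, 165--176.
\item Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \emph{Econometrica} 73, 1103--1123.
\item Liu, Y. and Chen, J. (2010). Adjusted empirical likelihood with high-order precision. \emph{Ann. Statist.} 38, 1341--1362.
\item Monti, A. C. (1997). Empirical likelihood confidence regions in time series models. \emph{Biometrika} 84, 395--405.
\item Nordman, D. J. and Lahiri, S. N. (2006). A frequency domain empirical likelihood for short- and long-range dependence. \emph{Ann. Statist.} 34, 3019--3050.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.
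\item Piyadi Gamage, R. D., Ning, W. and Gupta, A. K. (2016). Adjusted empirical likelihood for long-memory time series models. arXiv:1604.06170.
\item Robinson, P. M. (1995). Gaussian semiparametric estimation of long range dependence. \emph{Ann. Statist.} 23, 1630--1661.
\item Shi, S. and Yu, J. (2022). Volatility puzzle. Working paper, Singapore Management University.
\item Veenstra, J. Q. and McLeod, A. I. (2025). \emph{arfima: Fractional ARIMA (and Other Long Memory) Time Series Modeling}. R package version 1.8-2.
\item Yau, C. Y. (2012). Empirical likelihood in long-memory time series models. \emph{J. Time Ser. Anal.} 33, 269--275.
\end{list}

\end{document}
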